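\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{latexsym,amssymb,amsmath,url}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathrm{E}}
\def\ind{\mathrel{\perp\!\!\!\perp}}

\def\proof{\par\noindent{\em Proof. }}
\def\eproof{\hfill{$\Box$}\bigskip}

\def\ds{\dots}
\def\sus{\subset}
\def\cc{\colon}
\def\la{\lambda}
\def\te{\theta}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\title{Independence in proofreading:\\ finite models and the Poisson law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In P\'olya's proofreading problem the errors in a~text fall in
a~$2\times2$ table, according to which of two proofreaders found them. If the
number of errors is Poisson, then the four entries are independent, and the
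row sums are independent of the column sums given the total. We prove
a~converse that assumes no arithmetic: the entries are arbitrary discrete
random variables and the sums are replaced by arbitrary functions. If the two
independences hold, and if opposite entries from two runs with the same total
are dependent, then the table contains P\'olya's Poisson table. Such a~table
therefore has no finite model, and in particular no realistic model in the
sense of M.~Klazar. We deduce a~conditional independence inference rule on ten
variables that is valid for finite-valued variables and false for Poisson
ones. Hence for $n\ge10$ variables the entropy regions for finite and for
countable alphabets are different.
\end{abstract}

\section{Introduction. Proofreading tables}

P\'olya \cite{poly} estimated the number of errors in a~text by $ab/c$, where
$a$ and $b$ are the numbers of errors found by two independent proofreaders
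and $c$ is the number found by both. Klazar \cite{klaz} justified this
estimate in a~{\em realistic model}, a~finite list of equally likely runs. He
contrasted realistic models with probabilistic ones, and noted that
a~proofreader with irrational efficiency has no realistic model. This obstacle
comes from a~prescribed number. We ask if independence, the assumption on
which P\'olya's argument rests, can be an obstacle by itself.

We show that it can, already in the standard Poisson version of P\'olya's
problem (see \cite{sand_corm}). There the numbers of found and missed errors
are independent. Classical theorems of Moran \cite{mora}, Chatterji
\cite{chat}, and Rao and Rubin \cite{rao_rubi} characterize the Poisson law by
such properties. They assume that the variables are integers, that the total
is their sum, and that the splitting is binomial. In
Theorem~\ref{thm_poisson} all three assumptions become conclusions. We prove
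it in Section~\ref{sec_poisson}. In Section~\ref{sec_rule} we prove
Theorem~\ref{thm_rule}, a~variant stated entirely in terms of conditional
independence. Section~\ref{sec_concl} contains remarks and questions.

Let $\N_0=\{0,1,\ds\}$. The indices $i$ and $j$ run in $\{0,1\}$. Random
variables take values in arbitrary measurable spaces, and we ignore null sets.
A~variable is {\em finite}, resp. {\em discrete}, if it takes finitely many,
resp. at most countably many, values. We write $Y\ind Z\mid U$ if $Y$ and $Z$
are conditionally independent given $U$. We say that $Y$ is a~{\em function}
of $Z$ if $\sigma(Y)\sus\sigma(Z)$. This is the same as $Y\ind Y\mid Z$.

\begin{defi}[tables]\label{def_table}
A~table consists of nine random variables $X_{ij}$, $R_i$, $C_j$ and $M$ on
one probability space, with the following properties.
\begin{enumerate}
\item The four entries $X_{ij}$ are independent.
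\item $R_i$ is a~function of the row $(X_{i0},X_{i1})$, and $C_j$ is
a~function of the column $(X_{0j},X_{1j})$.
\item $M$ is a~function of $R=(R_0,R_1)$, and also a~function of
$C=(C_0,C_1)$.
\item $R\ind C\mid M$.
\end{enumerate}
The table is discrete if its entries are discrete. It is linked if for some
square-integrable real functions $g$ of $X_{11}$ and $h$ of $X_{00}$,
$$
\mathrm{Cov}\big(\E(g\mid M),\,\E(h\mid M)\big)\ne0\,.
$$
\end{defi}
Being linked has a~simple meaning. In a~discrete table, keep $M$ and draw
a~second run $(X_{ij}')$ of the entries, independently, from their conditional
law given $M$. The table is linked if and only if $X_{11}$ and $X_{00}'$ are
dependent.

Finite tables abound. One can take uniform entries in a~finite abelian group,
and their sums. One can take a~constant row $0$, any independent entries in
row $1$, $C_j=X_{1j}$, and any function of row $1$ as $M=R_1$. One can also
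transpose tables and form independent products of them. The table of P\'olya's
problem is the next one. For $p,q\in(0,1)$ we write $p_1=p$, $p_0=1-p$,
$q_1=q$ and $q_0=1-q$.

\begin{defi}[P\'olya tables]\label{def_polya}
Let $\la>0$ and $p,q\in(0,1)$.
\begin{enumerate}
\item In the $(\la,p,q)$-table the entries $X_{ij}$ are independent Poisson
variables with means $\la p_iq_j$, and $R_i$, $C_j$ and $M$ are the row sums,
the column sums and the total.
\item A~table contains a~P\'olya table if there exist $\la$, $p$, $q$ and
$\N_0$-valued functions $N_{ij}$ of $X_{ij}$ such that the following holds.
The variable $N_{ij}$ is Poisson with mean $\la p_iq_j$. The sums
$N_{i0}+N_{i1}$, $N_{0j}+N_{1j}$ and $N=\sum N_{ij}$ are functions of $R_i$,
$C_j$ and $M$, respectively. Given $M$, the vector $(N_{ij})$ is multinomial
with $N$ trials and probabilities $p_iq_j$.
\end{enumerate}
\end{defi}

\begin{prop}\label{prop_polya}
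The $(\la,p,q)$-table is a~table and contains a~P\'olya table. Every table
that contains a~P\'olya table is linked and violates
$X_{00}\ind X_{11}\mid M$.
\end{prop}
\proof
Take a~Poisson number $M$ of errors, with mean $\la$. Let the first
proofreader find each error with probability $p$ and the second with
probability $q$, all independently. By Poisson splitting, the four counts form
the $(\la,p,q)$-table, with $a=R_1$, $b=C_1$ and $c=X_{11}$. This gives the
first claim. For the second, put $d=p_0p_1q_0q_1>0$. The covariance of
$\E(N_{11}\mid M)=p_1q_1N$ and $\E(N_{00}\mid M)=p_0q_0N$ is $d\la$, and
$\mathrm{Cov}(N_{00},N_{11}\mid M)=-dN$.
\eproof

Our main result is the converse.

\begin{thm}\label{thm_poisson}
The following holds.
\begin{enumerate}
\item In a~linked table, on any probability space, $M$ is not finite.
\item A~discrete table is linked if and only if it contains a~P\'olya table.
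\end{enumerate}
\end{thm}
So every discrete linked table includes a~Poisson number of errors and two
independent proofreaders, although Definition~\ref{def_table} mentions
neither counts nor addition. The means of the resulting counts obey P\'olya's
formula exactly. By item~1, no linked table has a~realistic model, and
allowing irrational probabilities on a~finite space does not help.

Being linked is not the negation of an independence statement about the nine
variables. One more variable removes this defect.

\begin{thm}\label{thm_rule}
Consider a~table and a~function $D$ of $(X_{00},X_{11})$ such that
$$
X_{11}\ind M\mid D\quad\text{and}\quad D\ind R\mid M\,.
$$
\begin{enumerate}
\item If $M$ is finite, then $X_{00}\ind X_{11}\mid M$.
\item If the table is discrete, then $X_{00}\ind X_{11}\mid M$ fails if and
only if the table contains a~P\'olya table.
\end{enumerate}
\end{thm}

An {\em inference rule} asserts that finitely many statements
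$Y\ind Z\mid U$, about possibly overlapping tuples of the given variables,
imply another such statement. The {\em entropy vector} of $n$ discrete
variables lists the Shannon entropies of all their subtuples. Let
$\Gamma_n^{\mathrm{fin}}$ be the set of entropy vectors of $n$ finite
variables, and $\Gamma_n^{\mathrm{disc}}$ that of $n$ discrete variables with
finite entropies.

\begin{cor}\label{cor_rule}
There is an inference rule on ten variables that is valid for all finite
variables, and is false for some ten variables with Poisson marginal laws.
\end{cor}
\proof
Take the rule in item~1 of Theorem~\ref{thm_rule}. Its premises are items
1--4 of Definition~\ref{def_table} and the conditions on $D$. In the
$(\la,p,\frac12)$-table let $D=X_{00}+X_{11}$ count the errors on which the
proofreaders agree. Since $M-D$ is independent of $(X_{11},D)$, we have
$X_{11}\ind M\mid D$. They agree on each error with probability $\frac12$,
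whatever the first one does, so $D\ind R\mid M$. By
Proposition~\ref{prop_polya} the conclusion of the rule fails.
\eproof

\begin{cor}\label{cor_entropy}
For every $n\ge10$, some point of $\Gamma_n^{\mathrm{disc}}$ is not in
$\Gamma_n^{\mathrm{fin}}$, nor in the convex cone generated by
$\Gamma_n^{\mathrm{fin}}$.
\end{cor}
\proof
Take the entropy vector of the above ten variables and $n-10$ constants. Each
statement of the rule says that a~conditional mutual information vanishes.
This is a~linear form that is nonnegative on entropy vectors. If our vector
were a~positive combination of points of $\Gamma_n^{\mathrm{fin}}$, each of
them would satisfy the premises and hence the conclusion. Then so would our
vector.
\eproof

We know of no earlier rule that separates finite from countable alphabets.
Li \cite{li} proved that validity of inference rules is undecidable for both,
but his premises force discrete variables to be finite. Kaced and Romashchenko
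\cite{kace_roma} found conditional information inequalities that fail for
limits of entropy vectors. In Corollary~\ref{cor_entropy} the failure occurs
for an actual distribution. The conjecture of Mat\'u\v s on rational
probabilities (\cite{matu}, see also \cite{boeg}) compares two kinds of finite
models, and is a~different question.

\section{Proof of Theorem~\ref{thm_poisson}}\label{sec_poisson}

We fix a~table. Let $L^2(Y)$ be the real Hilbert space of square-integrable
functions of $Y$, let $L^2_0(Y)$ be its subspace of functions with mean zero,
and let $\E_Y=\E(\cdot\mid Y)$. We set $H=L^2(M)$ and $H'=L^2_0(M)$. For
a~square-integrable $x$ we write
$$
x_{ij}=\E(x\mid X_{ij}),\quad x_{i*}=\E(x\mid X_{i0},X_{i1}),\quad
x_{*j}=\E(x\mid X_{0j},X_{1j})\,.
$$
We define four operators on $H$ by
$$
A_ix=\E_Mx_{i*}\quad\text{and}\quad B_jx=\E_Mx_{*j}\,.
$$
Items 1--4 of Definition~\ref{def_table} give the following rules. If $y$ is
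a~function of row $0$, $z$ is a~function of row $1$ and $x\in L^2(R)$, then
\begin{equation}\label{eq_basic}
\E_R(yz)=\E_{R_0}y\cdot\E_{R_1}z,\qquad x_{i*}=\E_{R_i}x,\qquad
\E_Cx=\E_Mx\,.
\end{equation}
These and all later identities have {\em transposes}, in which rows and
columns are exchanged.

In a~P\'olya table one can read $M$ from the function
$z\mapsto(1+z)^Me^{-\la z}$, as the order of its zero. The next proposition
constructs a~substitute for this function in any linked table.

\begin{prop}\label{prop_W}
For every linked table there is a~closed subspace $P\ne\{0\}$ of $H'$ that is
invariant under all $A_i$ and $B_j$. On $P$ these operators are commuting,
self-adjoint, positive and invertible, and $A_0+A_1=B_0+B_1=I$. Moreover,
there are continuous homogeneous polynomial maps $w_n\cc P\to H$ of degrees
$n\in\N_0$, with $w_0=1$ and $w_1(\te)=\te$, such that on the complexification
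$P_\C$ the series $W=\sum_nw_n$ converges in $L^2$, uniformly on bounded sets,
and the following holds.
\begin{enumerate}
\item $\E\big(W(\te)W(\eta)\big)=\exp\E(\te\eta)$.
\item $W(\te)=\prod_{i,j}W(\te)_{ij}$.
\item $\E_M\prod_{i,j}W(\te^{ij})_{ij}=W\big(\sum_{i,j}A_iB_j\te^{ij}\big)$
for any four vectors $\te^{ij}\in P_\C$.
\end{enumerate}
\end{prop}

\noindent
Its proof takes up most of this section. We first show how it is used.

\medskip\noindent
{\bf Deduction of Theorem~\ref{thm_poisson} from Proposition~\ref{prop_W}. }Let
$\phi\in P$ be a~unit vector. By item~1 of the proposition, the functions
$w_n(\phi)$ are nonzero and orthogonal. So $H$ has infinite dimension and $M$
is not finite.

Now let the table be discrete and linked. By Proposition~\ref{prop_polya}, it
remains to find a~P\'olya table in it. We may assume that the sample space is
countable and that its points have positive probabilities. Evaluation at
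a~point is then continuous on $L^2$. So at each sample point, $W(\te)$ and
$W(\te)_{ij}$ are entire functions of $\te\in P_\C$, equal to $1$ at $\te=0$.

{\em Step 1. For every unit vector $\phi\in P$, the function
$z\mapsto W(z\phi)$ has a~zero at some sample point.} By item~1 we have
$\|W(z\phi)\|=e^{|z|^2/2}$. So at each point this function has order at most
$2$. Its Taylor coefficients are real. If it never vanished, Hadamard's
factorization would give $W(z\phi)=\exp(z\phi-vz^2/2)$ with a~real random
variable $v$. Item~1 for $\te=z\phi$ and $\eta=-z\phi$ gives
$\E e^{-vz^2}=e^{-z^2}$. Taking $z^2$ imaginary we get $v=1$. Item~1 for
$\eta=0$ then gives $\E e^{z\phi}=e^{z^2/2}$. Thus $\phi$ is Gaussian, which
is impossible for a~discrete variable.

{\em Step 2. Orders of vanishing.} Fix $\zeta\in P_\C$ such that $W(\zeta)$
vanishes at some sample point. At each sample point, let $\ell_{ij}$ be the
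lowest nonzero homogeneous term in the Taylor expansion of
$\eta\mapsto W(\zeta+\eta)_{ij}$, and let $N_{ij}\in\N_0$ be its degree. Both
are functions of $X_{ij}$. By item~2, the lowest term of $W(\zeta+\eta)$ is
$\ell=\prod\ell_{ij}$. So $\ell$ and its degree $N=\sum N_{ij}$ are functions
of $M$, and $N$ is not identically zero. Since
$\E_{R_i}W(\te)=W(\te)_{i*}=W(\te)_{i0}W(\te)_{i1}$, the sum $N_{i0}+N_{i1}$
is a~function of $R_i$. The same holds for columns.

In item~3 we set $\te^{ij}=\zeta+ts_{ij}\eta$, with $t,s_{ij}\in\C$, and
compare the coefficients of $t^N$ for each value of $M$. This is allowed
because both sides are entire $L^2$-valued functions of $t$. Since
$\sum A_iB_j=I$ on $P$, we get
\begin{equation}\label{eq_lowest}
{\textstyle
\ell(\eta)\cdot\E_M\prod_{i,j}s_{ij}^{N_{ij}}=
\ell\big(\sum_{i,j}s_{ij}A_iB_j\eta\big)\,.
}
\end{equation}

{\em Step 3. $A_1$ and $B_1$ have a~common eigenvector in $P$.} Fix a~value of
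$M$ with $N\ge1$, and let $\Lambda\ne0$ be the symmetric $N$-linear form of
$\ell$. We use \eqref{eq_lowest} with $s_{0j}=-t$ and $s_{1j}=1-t$. After
polarization it reads
$$
(A^{(1)}-t)(A^{(2)}-t)\cdots(A^{(N)}-t)\,\Lambda=f(t)\,\Lambda\,.
$$
Here $A^{(k)}$ applies $A_1$ to the $k$-th argument of a~form, and $f$ is
a~real polynomial with leading term $(-t)^N$. The operators $A^{(k)}$ commute,
so we may substitute $t=A^{(1)}$ and get $f(A^{(1)})\Lambda=0$. Fix the last
$N-1$ arguments of $\Lambda$ so that the resulting functional is nonzero, and
write it as $\eta\mapsto\E(\eta\psi)$ with $\psi\in P_\C$. Then
$f(A_1)\psi=0$. In the same way $\tilde f(B_1)\psi=0$ for a~nonzero real
polynomial $\tilde f$. So the real or the imaginary part of $\psi$ generates
a~nonzero finite-dimensional subspace of $P$ invariant under $A_1$ and $B_1$.
It contains a~unit vector $\phi$ with $A_1\phi=p\phi$ and $B_1\phi=q\phi$.
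Positivity and invertibility of the four operators give $p,q\in(0,1)$.

{\em Step 4. The counts.} We replace $P$ by the invariant line $\R\phi$, take
$\zeta\in\C\phi$ from Step~1, and repeat Step~2. Now $A_iB_j=p_iq_j$, and
\eqref{eq_lowest} becomes
$$
{\textstyle
\E_M\prod_{i,j}s_{ij}^{N_{ij}}=\big(\sum_{i,j}p_iq_js_{ij}\big)^N\,.
}
$$
So $(N_{ij})$ is multinomial given $M$. The rest is classical. Let
$\gamma(x)=\E(1-x)^N$. Put $s_{0j}=1-x/p_0$ and $s_{1j}=1-y/p_1$, and take
expectations. The rows are independent, so $\gamma(x+y)=\gamma(x)\gamma(y)$
for $x\in[0,p_0]$ and $y\in[0,p_1]$. By continuity, $\gamma(x)=e^{-\la x}$ for
small $x\ge0$. Hence $N$ is Poisson with mean $\la$, and $\la>0$ by Step~2.
Therefore $N_{ij}$ is Poisson with mean $\la p_iq_j$.
\eproof

We turn to Proposition~\ref{prop_W}. We define two bounded bilinear products
on $H$,
$$
x\circ y=\E_M(x_{0*}\,y_{1*})\quad\text{and}\quad
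x\bullet y=\E_M(x_{*0}\,y_{*1})\,.
$$
Thus $x\circ1=A_0x$ and $1\circ x=A_1x$, and similarly for $\bullet$ and
$B_j$. Playing two products against each other is the idea of Eckmann and
Hilton \cite{eckm_hilt}. The construction of all powers $w_n$ from additive
functions imitates the theory of Hopf algebras in characteristic zero
\cite{miln_moor,zele}. Exponential vectors like $W(\te)$ are familiar from
Araki and Woods \cite{arak_wood}, who work with arbitrarily fine tensor
factorizations. Here we have only four factors, and no grading or
associativity is given.

We extend $B_j$ to $L^2(R)=L^2(R_0)\otimes L^2(R_1)$ by $B_jx=\E_Rx_{*j}$, and
$A_i$ to $L^2(C)$ by $A_ix=\E_Cx_{i*}$. By \eqref{eq_basic} and its transpose,
on $H$ this agrees with the earlier definition.

\begin{prop}\label{prop_ident}
In every table the following claims and their transposes hold. Here
$x,y\in H$ and $r_i\in L^2(R_i)$.
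\begin{enumerate}
\item $B_j$ is self-adjoint, $0\le B_j\le I$, and $B_0+B_1\le I$ on $H'$. The
operator $B_j$ commutes with $\E_M$ and $\E_{R_i}$, and
$$
B_j(r_0r_1)=B_jr_0\cdot B_jr_1,\qquad B_j(x\circ y)=B_jx\circ B_jy\,.
$$
\item $A_iB_jx=B_jA_ix=\E_Mx_{ij}$. The table is linked if and only if
$A_1B_1A_0B_0\ne0$ on $H'$.
\item $\E_M(B_0r_0\cdot B_1r_1)=(\E_Mr_0)\bullet(\E_Mr_1)$. Also,
$$
B_0x\circ B_1y=A_0x\bullet A_1y=\E_M(x_{00}\,y_{11})\,.
$$
\item $(x\circ y)_{*j}=\E_{C_j}(x_{0j}\,y_{1j})$.
\end{enumerate}
\end{prop}
\proof
1.~$B_j$ is the compression of the orthogonal projection $x\mapsto x_{*j}$. On
functions with mean zero these two projections have orthogonal ranges. This
gives the inequalities. We have $(r_0r_1)_{*j}=(r_0)_{0j}(r_1)_{1j}$, and
\eqref{eq_basic} gives the first product formula. So $B_j$ preserves
$L^2(R_i)$ as well as $H$. Being self-adjoint, it commutes with the
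projections on them. The second formula follows.

2.~By \eqref{eq_basic} and independence of the entries,
$$
\langle A_ix,B_jy\rangle=\langle\E_Cx_{i*},y_{*j}\rangle=
\langle x_{i*},y_{*j}\rangle=\langle x_{ij},y_{ij}\rangle\,.
$$
So $B_jA_i=J^*J$, where $Jx=x_{ij}$ and $J^*$ is $\E_M$ restricted to
$L^2(X_{ij})$. This operator is self-adjoint, hence equals $A_iB_j$. The
spaces $A_iB_jH'$ and $\E_ML^2_0(X_{ij})$ have the same closure. The table is
linked exactly when these closures for $ij=00$ and $ij=11$ are not orthogonal.

3.~By \eqref{eq_basic} the left side is $\E_M\big((r_0)_{00}(r_1)_{11}\big)$.
Conditioning on $C$ first, we rewrite it as
$\E_M(\E_{C_0}r_0\cdot\E_{C_1}r_1)$. Now $\E_{C_j}r_j=(\E_Mr_j)_{*j}$, again
by \eqref{eq_basic}. For the second claim take $r_0=x_{0*}$ and $r_1=y_{1*}$.

4.~We have $x\circ y=\E_C(x_{0*}y_{1*})$, so
$(x\circ y)_{*j}=\E_{C_j}(x_{0*}y_{1*})=\E_{C_j}(x_{0j}y_{1j})$.
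\eproof

We call $x\in H'$ {\em row-additive} if $x=x_{0*}+x_{1*}$, that is, if $x$ is
orthogonal to $L^2_0(R_0)\otimes L^2_0(R_1)$. Row-additive functions form
a~closed subspace that is invariant under $B_0$ and $B_1$ and is orthogonal to
$H'\circ H'$. They satisfy $A_0x+A_1x=x$. {\em Column-additive} functions are
defined by transposition.

\begin{prop}\label{prop_P}
For every linked table there is a~closed subspace $P\ne\{0\}$ of $H'$ whose
elements are both row-additive and column-additive, and which is invariant
under all $A_i$ and $B_j$. On $P$ these operators commute and are invertible,
and $\|A_0\|^2+\|A_1\|^2<1$.
\end{prop}
\proof
Let $S=A_1A_0A_1$ and $T=B_1B_0B_1$. These operators are nonnegative. On $H'$
we have $T\le B_1^2(I-B_1)\le\frac{4}{27}I$. Also
$ST=(A_1B_1)(A_0B_0)(A_1B_1)\ne0$ on $H'$, by item~2 of
Proposition~\ref{prop_ident} and because $KLK=0$ implies $KL=0$ for
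nonnegative operators $K$ and $L$.

Let $U$ run through all finite products of $A_0$ and $A_1$, including $I$, and
let $G$ be the closed span of the spaces $USH'$. It is invariant under all
$A_i$ and $B_j$. A~function $y$ with mean zero is orthogonal to $G$ if and
only if $SU\E_My=0$ for every $U$. Let $\beta\in(0,1)$ be the norm of $T$ on
$G$. Let $Q\sus G$ be the spectral subspace of $T|_G$ for the interval
$(\beta^2,\beta]$. Then $Q\ne\{0\}$, $TQ=Q$, and $Q$ is invariant under $A_0$
and $A_1$.

{\em The elements of $Q$ are row-additive.} Let $V_i$ be the closure of
$\E_{R_i}G$, and $V_i^\perp$ its orthogonal complement in $L^2_0(R_i)$. Both
are invariant under $B_0$ and $B_1$, and $V_i^\perp\perp G$. The space
$L^2_0(R_0)\otimes L^2_0(R_1)$ is the sum of four blocks $Y_0\otimes Y_1$ with
$Y_i\in\{V_i,V_i^\perp\}$. We show that $Q$ is orthogonal to each block.

The spectral projections of $T$ commute with $\E_{R_i}$, so $T\le\beta I$ on
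$V_i$. By the product formula, $T\le\beta^2I$ on $V_0\otimes V_1$. Hence this
block is orthogonal to $Q$. In any other block, for $r_i\in Y_i$ we have by
Proposition~\ref{prop_ident} that
$$
SU\,\E_M(B_0r_0\cdot B_1r_1)=(SU\E_Mr_0)\bullet(SU\E_Mr_1)=0\,,
$$
since one of the two factors vanishes. Thus $B_0Y_0\otimes B_1Y_1\perp G$.
Applying $B_1$ we get $B_1B_0Y_0\otimes B_1^2Y_1\perp G$. We have
$TY_0\sus B_1B_0Y_0$, and $TY_1\sus B_1Y_1$ lies in the closure of $B_1^2Y_1$.
Therefore $T(Y_0\otimes Y_1)\perp G$, and $Y_0\otimes Y_1$ is orthogonal to
$TQ=Q$.

{\em Passing to columns.} Let $Q^+$ be the smallest closed subspace containing
$Q$ and invariant under $B_0$ and $B_1$. Its elements are row-additive and it
is invariant under all four operators. On it $A_0=I-A_1$. Let now
$Y_j=L^2_0(C_j)$. By the transpose of item~3 of Proposition~\ref{prop_ident},
$\E_M(A_0c_0\cdot A_1c_1)\in H'\circ H'$ for $c_j\in Y_j$. So
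$A_0Y_0\otimes A_1Y_1\perp Q^+$. The end of the previous paragraph,
transposed, gives $S(Y_0\otimes Y_1)\perp Q^+$. Thus the closure $P^+$ of
$SQ^+$ consists of functions that are additive in both senses. It is invariant
under all four operators, and on it $B_0=I-B_1$ too.

Finally $SQ\ne\{0\}$, for otherwise $SUQ=\{0\}$ for every $U$ and $Q\perp G$.
Since $SQ\sus Q\cap P^+$, the operator $ST$ is nonzero on $P^+$. So the joint
spectrum of $(A_1,B_1)$ on $P^+$ contains a~point $(p,q)\in(0,1)^2$. We take
for $P$ the spectral subspace of a~sufficiently small neighborhood of this
point, and note that $p^2+(1-p)^2<1$.
\eproof

\noindent
{\bf Proof of Proposition~\ref{prop_W}. }We take $P$ from
Proposition~\ref{prop_P}. We construct maps $w_n\cc P\to H'$, $n\ge1$, so that
the formal series $W=1+\sum_{n\ge1}w_n$ satisfies, degree by degree,
\begin{gather}
W(\te)=W(\te)_{0*}W(\te)_{1*}=W(\te)_{*0}W(\te)_{*1}\,,\label{eq_fact}\\
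W(\te)\circ W(\eta)=W(A_0\te+A_1\eta),\quad
W(\te)\bullet W(\eta)=W(B_0\te+B_1\eta)\,.\label{eq_prod}
\end{gather}
In degrees $0$ and $1$ this holds with $w_1(\te)=\te$. Let $n\ge2$ and suppose
that it holds in degrees below $n$. Setting one argument in \eqref{eq_prod} to
zero, we get $A_iw_k(\te)=w_k(A_i\te)$ and $B_jw_k(\te)=w_k(B_j\te)$ for
$k<n$. With all sums over $1\le k\le n-1$, we define
\begin{gather*}
{\textstyle
u(\te,\eta)=\sum w_k(\te)\circ w_{n-k}(\eta),\qquad
v(\te,\eta)=\sum w_k(\te)\bullet w_{n-k}(\eta)}\,,\\
{\textstyle
c(\te)=\sum w_k(\te)_{*0}\,w_{n-k}(\te)_{*1}\ \ (\in L^2(C))}\,.
\end{gather*}
Items~1 and~3 of Proposition~\ref{prop_ident} give
\begin{equation}\label{eq_uv}
A_ic(\te)=c(A_i\te)\quad\text{and}\quad
u(B_0\te,B_1\eta)=v(A_0\te,A_1\eta)\,.
\end{equation}
The operators are invertible on $P$, so $u$ and $v$ have the same values.
These values have mean zero, and are orthogonal to all row-additive and to all
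column-additive functions.

Let $V=\sum_{k<n}w_k$. We compute in two ways the part of total degree $n$ in
$$
\Phi=\E_C\big(V(\te)_{00}V(\te)_{01}\cdot V(\eta)_{10}V(\eta)_{11}\big)\,.
$$
By \eqref{eq_fact} in lower degrees, $V_{i0}V_{i1}=V_{i*}+c_{i*}$ up to terms
of degree above $n$. So this part equals
$u(\te,\eta)+A_0c(\te)+A_1c(\eta)$. On the other hand, item~4 of
Proposition~\ref{prop_ident} gives $\Phi=Z_{*0}Z_{*1}$ with
$Z=V(\te)\circ V(\eta)$. By \eqref{eq_prod} in lower degrees,
$Z=V(A_0\te+A_1\eta)+u(\te,\eta)$ up to terms of degree above $n$. So the same
part equals $c(A_0\te+A_1\eta)+u(\te,\eta)_{*0}+u(\te,\eta)_{*1}$. With the
notation $\partial x=x-x_{*0}-x_{*1}$ we have shown that
\begin{equation}\label{eq_cocycle}
\partial u(\te,\eta)=c(A_0\te+A_1\eta)-c(A_0\te)-c(A_1\eta)\,.
\end{equation}

We define
$$
w_n(\te)=\frac{u(A_0^{-1}\te,\,A_1^{-1}\te)}{2^n-2}=
\frac{v(B_0^{-1}\te,\,B_1^{-1}\te)}{2^n-2}\,.
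$$
The two expressions agree by \eqref{eq_uv}. Since $c$ is homogeneous of degree
$n$, \eqref{eq_cocycle} gives $\partial w_n(\te)=c(\te)$. This is the column
identity in \eqref{eq_fact} in degree $n$. The row identity follows from the
second expression by transposition. Next consider
$$
y=u(\te,\eta)+A_0w_n(\te)+A_1w_n(\eta)-w_n(A_0\te+A_1\eta)\,.
$$
The operator $\partial$ commutes with $A_i$. So $\partial y=0$ by
\eqref{eq_uv} and \eqref{eq_cocycle}, and $y$ is column-additive. But all four
terms of $y$ are orthogonal to column-additive functions, because $A_i$ is
self-adjoint and preserves those functions. Hence $y=0$. This is the first
identity in \eqref{eq_prod} in degree $n$, and the second is its transpose.
The induction is complete.

Consider the formal series $K(\te,\eta)=\E(W(\te)W(\eta))$. By \eqref{eq_fact}
and independence of the rows,
$$
{\textstyle
K(\te,\eta)=\prod_i\langle A_iW(\te),W(\eta)\rangle=
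K(A_0\te,\eta)\,K(A_1\te,\eta)\,.
}
$$
Let $\kappa_{ab}$ be the part of $\log K$ of degree $a$ in $\te$ and $b$ in
$\eta$. Let $\|\kappa_{ab}\|<\infty$ be the supremum of its absolute value on
pairs of unit vectors. The last identity gives
$$
\|\kappa_{ab}\|\le\big(\|A_0\|^a+\|A_1\|^a\big)\|\kappa_{ab}\|\,,
$$
with operator norms taken on $P$. So $\kappa_{ab}=0$ for $a\ge2$, and by
symmetry also for $b\ge2$. Since $K(\te,0)=K(0,\eta)=1$, we get
$K(\te,\eta)=\exp\E(\te\eta)$.

In each degree all these identities are polynomial, so they extend to $P_\C$.
Taking $\eta=\overline{\te}$ we get $\|w_n(\te)\|^2=\|\te\|^{2n}/n!$. Thus $W$
converges as stated. Products of independent variables are continuous in
$L^2$, so the formal identities hold for the sum. This proves item~1.
Conditioning the column identity in \eqref{eq_fact} on row $i$ gives
$W_{i*}=W_{i0}W_{i1}$, and item~2 follows. By item~4 of
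Proposition~\ref{prop_ident}, the left side of item~3 equals
$$
\big(W(\te^{00})\circ W(\te^{10})\big)\bullet
\big(W(\te^{01})\circ W(\te^{11})\big)\,,
$$
and we finish by \eqref{eq_prod}.
\eproof

\section{Proof of Theorem~\ref{thm_rule}}\label{sec_rule}

Both items of the theorem follow from Theorem~\ref{thm_poisson},
Proposition~\ref{prop_polya} and the next result.

\begin{prop}
If a~table is not linked and has a~variable $D$ as in Theorem~\ref{thm_rule},
then $X_{00}\ind X_{11}\mid M$.
\end{prop}
\proof
Let $g\in L^2(X_{11})$ and $h\in L^2(X_{00})$. We have to show that
\begin{equation}\label{eq_goal}
\E_M(gh)=\E_Mg\cdot\E_Mh\,.
\end{equation}
Both sides are continuous bilinear maps to $L^1$.

{\em Step 1. If $\E_Mg=0$ or $\E_Mh=0$, then $\E_M(gh)=0$.} Let
$r_0=\E_{R_0}h$ and $r_1=\E_{R_1}g$, so that $\E_M(gh)=\E_M(r_0r_1)$. For an
index $i$ with $\E_Mr_i=0$ let $Y_i$ be the kernel of $\E_M$ in $L^2(R_i)$,
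and for the other index let $Y_i=L^2(R_i)$. Each $Y_i$ contains $r_i$ and is
invariant under $B_i$. If $r\in Y_i$ and $B_ir=0$, then $r_{ii}=0$ and so
$r\perp r_i$. Hence $r_i$ lies in the closure of $B_iY_i$. The claim now
follows from item~3 of Proposition~\ref{prop_ident}.

The orthogonal complement of the kernel of $\E_M$ in $L^2(X_{ii})$ is the
closure of $\{x_{ii}\cc\;x\in H\}$. Here we may restrict $x$ to $A_iB_iH$,
because $x_{ii}=0$ on the kernel of $A_iB_i$. So from now on it suffices to
consider $g=x_{11}$ and $h=y_{00}$, with $x\in A_1B_1H$ and $y\in H$.

{\em Step 2. If $\E h=0$, then $A_1B_1\E_M(gh)=0$.} We may assume that
$y\in H'$. Let $K=A_1A_0$ and $L=B_1B_0$, acting on $H'$. The table is not
linked, so $KL=0$. Then $KL^*L=L^*KL=0$, and $K$ vanishes on the orthogonal
complement of the kernel of $L$. Thus it suffices to treat the cases $Ly=0$
and $Ky=0$. By Proposition~\ref{prop_ident},
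$$
B_1\E_M(gh)=Ly\circ B_1^2x\quad\text{and}\quad
A_1\E_M(gh)=Ky\bullet A_1^2x\,,
$$
which settles both.

{\em Step 3. Every $x\in A_1B_1H$ is a~function of row $1$.} By Step~2, $x$ is
orthogonal to $L^2_0(X_{00})\otimes L^2(X_{11})$. So
$\E(x\mid X_{00},X_{11})=x_{11}$. Therefore $x'=x-x_{1*}\in L^2(R)$ is
orthogonal to all functions of $(X_{00},X_{11})$. Write $x=\E_Mz_{11}$ with
$z\in H$, and let $d=\E_Dz_{11}$. The assumption $X_{11}\ind M\mid D$ gives
$x=\E_Md$, and the assumption $D\ind R\mid M$ gives $\E_Md=\E_Rd$. Since $d$
is a~function of $(X_{00},X_{11})$,
$$
\|x'\|^2=\langle x',x\rangle=\langle x',\E_Rd\rangle=\langle x',d\rangle=0\,.
$$

By Step~3, $g=x_{11}=x_{*1}$. So $\E_Rg=B_1x$ is a~function of $M$, and
$$
\E_M(gh)=\E_M(\E_Rg\cdot\E_Rh)=\E_Rg\cdot\E_Mh=\E_Mg\cdot\E_Mh\,.
$$
This is \eqref{eq_goal}.
\eproof

\section{Concluding remarks}\label{sec_concl}

Klazar \cite{klaz} recommends starting from a~realistic model and then passing
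to a~limit. This is possible for the $(\la,p,q)$-table with rational
parameters. Let each of $n>\la$ positions of a~text be wrong with probability
$\la/n$, independently, and submit the text to his two $(p,q,n)$-proofreaders.
The counts satisfy items 2--4 of Definition~\ref{def_table} and the linking
condition, and for $n\to\infty$ they converge in law to the
$(\la,p,q)$-table. Their entries become independent only in the limit.
Theorem~\ref{thm_poisson} shows that no other finite construction can have all
these properties at once.

Discreteness is needed in item~2 of Theorem~\ref{thm_poisson}. Independent
Gaussian entries with variances $p_iq_j$, together with their sums, form
a~linked table. It contains no P\'olya table, because a~measurable function of
$R_0+R_1$ that is a~sum of a~function of $R_0$ and a~function of $R_1$ is
affine almost everywhere.

We leave three questions open. Does every linked table have a~nonzero row- and
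column-additive function that is Gaussian or centered Poisson? Does
Theorem~\ref{thm_rule} hold without the variable $D$? What is the least $n$
with $\Gamma_n^{\mathrm{fin}}\ne\Gamma_n^{\mathrm{disc}}$?

\end{document}
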